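# Limits of Monotonic Convergence in Distributed Interference Pricing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed interference pricing is known to improve the total utility of a wireless network monotonically when every utility has relative risk aversion between 0 and 2. We show that this guarantee implies neither convergence of the powers nor an elementary bound on the running time. First, we give a five-user network with smooth, non-analytic utilities in which the powers fail to converge from every positive initial profile, as long as every user keeps updating. This contradicts the convergence of powers stated by Shi, Berry and Honig. Second, we construct $K$-user networks with rate utilities, exactly tuned gains from a fixed finite set, and a single local maximum. Started at full power with a random update order, the algorithm reaches that maximum almost surely. Yet, with probability tending to one, the number of updates needed to reach a prescribed fraction of it is a tower of exponentials of height linear in $K$. The same networks give tower lower bounds for simultaneous pricing and for the weighted minimum mean squared error (WMMSE) algorithm. Finally, for weighted sums of one smooth, non-affine utility in the class, with network parameters from a fixed finite set, the time to a given accuracy is polynomial if the risk aversion is at least 1 everywhere and can be a tower otherwise.**

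## I. Introduction

Each iteration of a distributed power control algorithm requires measurements and signaling. The value of a convergence guarantee therefore depends on which quantities settle down and how soon they do so.

We consider these questions for *interference pricing*, introduced by Huang, Berry and Honig [2]. Each receiver reports the marginal harm that interference causes it, and each transmitter trades its own utility against the resulting charges. The analysis in [2] requires the relative risk aversion of each utility to lie in $[1,2]$, which excludes the Shannon rate. Shi, Berry and Honig [1] showed that, with current prices, the total utility is non-decreasing for the larger range $[0,2]$. They also stated that the powers converge, omitting the details of that step, and they left open the number of iterations needed to reach a target utility.

Here we show that the powers need not converge (Proposition 1). We then show that, with rate utilities, reaching a target can take a tower of exponentials of updates, even when the algorithm ends at the global optimum (Proposition 2). Tower times occur for every smooth, non-affine utility that [1] adds to the class of [2], and for none in the original class (Proposition 3). These are worst-case results in exact arithmetic, and the examples are tuned. The monotonicity result of [1] is unaffected, and we use it below.

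Stationarity of limit points for pricing and related methods is studied in [3]–[5]. An $O(1/\epsilon^2)$ bound for finding a nearly stationary point with WMMSE is given in [6]. Our trajectories spend almost all of their transient near stationary points, so there is no conflict. Sum-rate maximization is NP-hard [7], but this says nothing about runs that do reach the optimum. We know of no earlier lower bound that is superpolynomial in $K$ for such runs of pricing or WMMSE. Elsewhere, chains of increasingly long plateaus give an exponential lower bound for gradient descent [8] and a doubly exponential one for fictitious play [9]. We follow that general plan, together with the classical fact that passage near a saddle-node causes an exponentially strong contraction [10]. Non-convergence of descent methods on smooth functions is also known [11], [12]. In our setting the objective cannot be chosen freely, since it must be a sum of utilities of signal-to-interference-plus-noise ratios (SINRs).

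Section II treats convergence of the powers, and Section III the speed of convergence. Other update rules are considered in Section IV, and Section V concludes. Proofs are in the appendices.

## II. Single Antenna Networks

### A. System Model

There are $K$ users with powers $0\le p_i\le P_i^{max}$ and SINRs

$$\gamma_i=\frac{p_i}{J_i},\qquad J_i=\frac{n_0+I_i}{h_{ii}},\qquad I_i=\sum_{j\ne i}p_jh_{ji}.$$

Scaling all gains into one receiver is equivalent to changing its noise power, so our examples use receiver-dependent noise. The objective is to maximize $U=\sum_i u_i(\gamma_i)$, where $u_i'>0$, and the maximum is denoted by $U^*$. The relative risk aversion of user $i$ is $\kappa_i(\gamma)=-\gamma u_i''(\gamma)/u_i'(\gamma)$. We assume throughout that $0\le\kappa_i\le2$.

### B. The Pricing Algorithm

Receiver $j$ announces the price $\pi_j=\gamma_ju_j'(\gamma_j)/(n_0+I_j)$. In each step of the *distributed pricing* (DP) algorithm, one user $i$ chooses $p_i\in[0,P_i^{max}]$ to maximize

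$$u_i(p_i/J_i)-p_i\Pi_i,\qquad \Pi_i=\sum_{j\ne i}\pi_jh_{ij},\tag{1}$$

with the prices held fixed. All prices are then refreshed. In the *random order*, the updating users are independent and uniformly distributed. We write $U(t)$ for the total utility after $t$ steps.

We use the following fact from [1, Lemma 1 and Appendix A]: when $p_i$ alone changes, $U$ increases by at least the increase in (1). Also, (1) is concave in $p_i$, and its derivative at the current power is $\partial U/\partial p_i$. Hence fixed points of the algorithm satisfy the Karush-Kuhn-Tucker (KKT) conditions.

A user that causes no interference is called *passive*, and always updates to full power. For the rate utility $\log(1+\gamma)$ and $\Pi_i>0$, the update is

$$p_i\leftarrow\Big[p_i+\eta_i\frac{\partial U}{\partial p_i}\Big]_0^{P_i^{max}}\tag{2}$$

with $\eta_i=(J_i+p_i)/\Pi_i$, where the brackets denote clipping.

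### C. Non-convergence of the Powers

Consider five users with $P_i^{max}=1$ and

$$\gamma_1=\frac{p_1}{1+p_2},\quad \gamma_2=p_2,\quad \gamma_3=\frac{p_3}{1+p_1+p_2},\quad \gamma_4=\frac{p_4}{25+p_1},\quad \gamma_5=\frac{p_5}{25+p_1+2p_2}.$$

*Proposition 1:* There are utilities $u_i\in C^\infty[0,\infty)$ with $u_i'>0$, $u_i''<0$ and $\kappa_i<1$ such that the following hold from every initial profile with $p_1>0$.

a) If every user updates infinitely often, the power profile does not converge. This remains true when groups of users update simultaneously.

b) In the random order, almost surely $U(t)\to U^*$, while $p_2<0.26$ infinitely often and $p_2>0.58$ infinitely often.

Proposition 1 of [1] therefore needs an additional hypothesis. The proof first chooses utilities whose sum is constant in $(p_1,p_2)$. A small perturbation then drives $p_1$ toward zero through infinitely many barriers, which can be passed only at alternately high and low values of $p_2$. See Appendix A.

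## III. Speed of Convergence

### A. Rate Utilities

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$. Fix $\sigma=10^{-3}$ and $0<\nu\le10^{-3}$, and put

$$L=\log(1+\sigma/\nu),\qquad \ell(s)=\frac1{\nu+s}-\frac1{\nu+s+\sigma}.$$

Define $\alpha\approx0.059$ and $\beta\approx0.010$ by

$$\alpha-\beta=\tfrac1{20}-\ell(1)-\ell(2),\qquad \alpha^2-\beta^2=\tfrac9{1600}+\ell'(1)+\ell'(2).\tag{3}$$

The network $\mathcal N_n$ has the following $K=6n+1$ users, all with the rate utility. In each row, $p$ is the user's own power.

| User | $P^{max}$ | SINR |
|---|---|---|
| $A_k$, $1\le k\le n$ | 17 | $4p/(15+p_{B_k})$ |
| $B_k$, $1\le k\le n$ | 1 | $p/9$ |
| $C_k$ and $C_k'$, $1\le k\le n$ | 1 | $128p/(16+p_{A_k})$ |
| $D_k$, $1\le k\le n$ | 1 | $(\beta^{-1}-\alpha^{-1})p/(\alpha^{-1}-1+p_{B_k})$ |
| $E_k$, $1\le k\le n+1$ | 1 | $\sigma p/(\nu+p_{B_{k-1}}+p_{B_k})$ |

Here $p_{B_0}=0$ and $p_{B_{n+1}}=1$ are constants. The gains do not depend on $n$, and no receiver has more than two interferers.

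*Proposition 2:* The sum rate of $\mathcal N_n$ has exactly one local maximizer, and $U^*\ge nL$. Suppose that the DP algorithm starts at full power.

a) In the random order, it reaches the maximizer in finitely many steps almost surely.

b) For each $\epsilon>0$ there is an integer $d=d(\epsilon,\nu)$ such that, in the random order and with probability at least $1-\epsilon$, for all $d\le k\le n$,

$$U(t)\le kL+2K\quad\text{if } t<K\,\mathrm{tow}(k-d),\qquad U(t)\ge kL\quad\text{if } t\ge K\,\mathrm{tow}(k+d).$$

c) For fixed $\nu$, some update order reaches the maximizer in $O(K)$ steps.

Given any fraction $\rho\in(0,1)$, choose $\nu$ so that $L\ge28/\rho$, and take $k=\lfloor\rho n/2\rfloor$ in b). With probability tending to one as $n\to\infty$,

$$U(t)\le\rho\,U^*\qquad\text{for all } t<\mathrm{tow}(\lfloor\rho n/3\rfloor).$$

To see the mechanism, write $p_{A_k}=16+x_k$ and $p_{B_k}=1-y_k$. The update of $A_k$ is exactly

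$$x_k\leftarrow\min\{1,\ \tfrac34x_k+\tfrac14y_k+\tfrac1{256}x_k^2\}.$$

While $B_{k-1}$ is near full power, $E_k$ announces a low price and $B_k$ stays at full power. During this wait, $x_k$ decays geometrically. Once $B_{k-1}$ switches off, $x_k$ and $y_k$ grow together until $B_k$ also switches off. By (3), however, their growth per update is only quadratic in their size. A wait of $T$ updates therefore produces a new wait that is exponential in $T$.

The main step of the proof is to make this recursion precise. We state it for any network in which the powers of users $A_k,B_k$ are described by coordinates $x_k\in(0,1]$ and $y_k\ge0$, and all other powers stay fixed. Let $z_k\le1$ denote either $x_k$ for all $k$ or $y_k$ for all $k$, with $z_0=1$ and $y_{n+1}=0$. Put $M_k=\max(x_k,y_k)$ and $\mu_k=\min(x_k,y_k)$. Primes denote the values that an update would produce. We require, for some $c\in(0,1)$:

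- **(G1)** If $z_{k-1}\le1/4$ and $y_k=y_{k+1}=0$, then $y_k'=0$ and $x_k'\le(1-c)x_k$.
- **(G2)** If $y_{k+1}=0$ and $M_k\le1/4$, then $x_k',y_k'\le M_k+M_k^2/c$.
- **(G3)** $x_k'\ge cx_k$.
- **(G4)** If $z_{k-1}=1$, then $x_k',y_k'\ge\min\{1,\mu_k+c\mu_k^2\}$ and $y_k'\ge cx_k$.

Let $S_k$ be the first time that $z_k>1/4$, and let $T_k$ be the first time that $\mu_1=\dots=\mu_k=1$.

*Lemma 1:* Assume (G1)–(G4). Suppose that initially $x_k\ge1/4$ for all $k$, and that $y_k=0$ and $z_k\le1/4$ for $k\ge2$. For each $\epsilon>0$ there is $d=d(\epsilon,c)$ such that, in the random order and with probability at least $1-\epsilon$,

$$S_k\ge K\,\mathrm{tow}(k-d)\quad(d\le k\le n),\qquad T_k\le K\,\mathrm{tow}(k+d)\quad(1\le k\le n).$$

If all users update in every step, these bounds hold surely without the factor $K$. The lower bounds need only (G1) and (G2).

Appendix B proves the lemma, and Appendix C applies it to $\mathcal N_n$.

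### B. Generalization to Other Utilities

Now let $u_i=w_iu$ for a common function $u$. Call a family of instances *uniform* if its weights, nonzero gains, noise powers, power limits and initial powers all belong to one finite set of positive numbers.

*Proposition 3:* Let $u\in C^\infty(0,\infty)$ be non-affine, with $u'>0$ and $0\le\kappa\le2$. Consider the DP algorithm in the random order.

a) If $\kappa\ge1$ everywhere, then $\mathbb E[U^*-U(t)]=O(K^8/t)$ on every uniform family.

b) If $\kappa<1$ somewhere, there are a uniform family and a constant $\rho>0$ with the following property. With probability tending to one as $K\to\infty$, $U(t)$ stays at least $\rho K$ below its own limit for all $t\le\mathrm{tow}(\lfloor\rho K\rfloor)$.

Part a) uses the known concavity in logarithmic powers and the standard analysis of randomized coordinate methods [13]. We have not optimized its exponent. Both parts are proved in Appendix D.

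## IV. Variations on the Update Rule

Suppose now that all users update in every iteration. We consider three rules:

1) the pricing update (1);
2) projected gradient ascent (2), with any step sizes in a fixed interval $[\underline\eta,500]$, where $\underline\eta>0$;
3) WMMSE [3].

With single antennas, WMMSE divides $\sqrt{p_i}$ by $J_i(h_{ii}\pi_i+\Pi_i)$ and clips the result. Equivalently,

$$p_i\leftarrow\min\Big\{P_i^{max},\ p_i\Big(1-J_i\frac{\partial U}{\partial p_i}\Big)^{-2}\Big\}.\tag{4}$$

*Proposition 4:* For each of these rules there are $d$ and $r>0$, independent of $n$, with the following property. From every profile of $\mathcal N_n$ in which all powers are within $r$ of their limits, the iterates converge to the global maximizer, but $U(t)\le kL+2K$ whenever $d\le k\le n$ and $1\le t<\mathrm{tow}(k-d)$.

The proof is in Appendix E.

The examples also apply to the multi-channel and beamforming algorithms of [1]. If all gains on the additional channels or antennas are zero, the power on the first one follows the DP algorithm. Thus Propositions 2 and 3 of [1] need an additional hypothesis as well.

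## V. Conclusions

Extending the range of risk aversion from $[1,2]$ to $[0,2]$ preserves monotonicity of the total utility. It also admits networks in which the powers never settle, and networks in which reaching a target takes a tower of updates. For rate utilities, we have not determined whether a tower of linear height is the worst case. The running time under randomly perturbed gains, and under adaptive update orders, also remains open.

## Appendix A

*Proof of Proposition 1.* Auxiliary symbols are local to each appendix.

**The perturbation.** Let $\omega:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-\frac18,\frac18]$ and to 0 outside $(-\frac14,\frac14)$. Define functions of period 20 by setting, on $[0,20]$,

$$\hat F(s)=1-3\omega(s-5)+2\omega\big(\tfrac{s-14}2\big),\qquad \hat G(s)=1+2\omega\big(\tfrac{s-8}2\big)-3\omega(s-14).$$

Let $E>0$ equal $e^{-m^2}$ on $[20m+2,20m+18]$ for each integer $m$, and interpolate between these intervals with a fixed smooth step. Put $F=E\hat F$ and $G=E\hat G$. For $0<z\le1$, let

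$$a(z)=\int_{-3\log_2z}^\infty F,\qquad b(z)=\int_{-3\log_2z}^\infty G.$$

The functions $F,G$ and all their derivatives decay faster than any exponential. Hence $a$ and $b$ extend smoothly to $z=0$, where they vanish with all derivatives.

**The utilities.** With $q(z)=(20-z)^2/1000$ and a small $\delta>0$, set

$$\begin{aligned}
u_1&=\log(1+\gamma)-\delta b(\gamma)&&\text{on }[0,1],\\
u_2&=\log(1+\gamma)-\gamma^2/500&&\text{on }[0,1],\\
u_3&=\log\gamma-2q(1/\gamma-1)&&\text{on }[1/3,1],\\
u_4&=q(1/\gamma-25)-\delta a(1/\gamma-25)&&\text{on }[1/26,1/25],\\
u_5&=q(1/\gamma-25)&&\text{on }[1/28,1/25].
\end{aligned}$$

For $\delta=0$ these satisfy $u_i'>0$, $u_i''<0$ and $\kappa_i<1$. Indeed, $\kappa_1\le1/2$, $\kappa_2\le0.254/0.496$, and

$$\kappa_3=1-\frac{v(21-2v)}{250-v(21-v)},\qquad \kappa_4,\kappa_5=2-\frac{25+z}{20-z},$$

where $v=1/\gamma\in[1,3]$ and $z=1/\gamma-25\in[0,3]$. The strict inequalities persist for small $\delta$. Extend each function $-u_i''/u_i'$ smoothly to $[0,\infty)$, keeping it strictly between $0$ and $1/\gamma$, and integrate. This extends $u_i$ with the required properties.

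Users 3, 4 and 5 are passive. When they use full power, the logarithms in $U$ cancel. Since $q(p_1)+q(p_1+2p_2)-2q(p_1+p_2)=p_2^2/500$, we obtain

$$U=-\delta a(p_1)-\delta b\big(p_1/(1+p_2)\big).$$

Both partial derivatives are $O(\delta p_1^2)$, and (1) is uniformly strongly concave for users 1 and 2. For small $\delta$, their updates therefore satisfy

$$|p_i'-p_i|\le p_1^2/2,\qquad i=1,2.\tag{5}$$

A passive user below full power announces a lower price, because $\gamma u_i'(\gamma)$ is increasing. This can only raise $p_1'$. Hence $p_1$ remains positive, and we may start at a time when the passive users have all updated.

**KKT points.** Put $s=-3\log_2p_1\ge0$, $y=3\log_2(1+p_2)\in[0,3]$ and $r=s+y$. In the coordinates $(s,y)$,

$$U_s=\delta\,(F(s)+G(r)),\qquad U_y=\delta\,G(r).$$

A KKT point with $p_1>0$ must have $U_s\le0$. We rule this out in three cases, reading positions modulo 20.

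- If $|s-5|<\frac14$, then $G(r)>0$, which forces $y=3$. Then $\hat G(r)=3$, $\hat F(s)\ge-2$ and $E(s)=E(r)$, so $U_s>0$.
- If $|r-14|<\frac14$, then $F(s)>0$. Thus $U_s\le0$ requires $G(r)<0$, which forces $y=0$. Then $\hat F(s)=3$ and $\hat G(r)\ge-2$, so $U_s>0$.
- Otherwise, $F(s)$ and $G(r)$ are both positive.

Every KKT point thus has $p_1=0$. In particular, $U^*=0$.

**Oscillation.** Suppose that $p_1\to0$. Then $s,r\to\infty$, with increments tending to zero by (5). An update never moves a coordinate against the sign of its partial derivative.

When $|s-5|\le\frac18$ and $y\le2$, we have $\hat F(s)=-2$ and $\hat G(r)=1$, so $s$ cannot increase. Since $s$ crosses infinitely many such intervals in small steps, $y>2$ infinitely often. When $|r-14|\le\frac18$ and $y\ge1$, we have $\hat G(r)=-2$ and $\hat F(s)=1$, so neither $s$ nor $y$ can increase. Hence $y<1$ infinitely often. These two events imply $p_2>0.58$ and $p_2<0.26$, respectively.

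For a), suppose that the powers converge. Best responses are unique and continuous, so the limit is a KKT point. Then $p_1\to0$ and $p_2$ oscillates, a contradiction.

For b), fix $\epsilon>0$. By compactness, at every point with $p_1\ge\epsilon$ some user can increase (1), and hence $U$, by a fixed positive amount. That user is selected with probability $1/5$. Since $U(t)$ is bounded and non-decreasing, this set is almost surely visited only finitely often. Thus $p_1\to0$, which gives b). ∎

## Appendix B

*Proof of Lemma 1.*

**Lower bound.** By (G1) and induction on time, up to and including time $S_k$ every stage $j>k$ has $y_j=0$ and $z_j\le1/4$. During this period each update of $A_j$ multiplies $x_j$ by at most $1-c$. In particular, the finite $S_k$ are strictly increasing. If $A_{k+1}$ has made $N$ updates by time $S_k$, then $M_{k+1}\le(1-c)^N$ at that time.

Until time $S_{k+1}$ we have $y_{k+2}=0$. By (G2), while $M_{k+1}\le1/4$, each step reduces $1/M_{k+1}$ by at most $1/c$. Hence the number of steps up to $S_{k+1}$ in which $A_{k+1}$ or $B_{k+1}$ updates is at least

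$$c\big((1-c)^{-N}-4\big).\tag{6}$$

Fix a large integer $r$. Each of $S_2,S_3,\dots$ requires the selection of one particular user. Therefore

$$\Pr(S_{2r+1}\le Kr)\le\Pr\big(\mathrm{Bin}(Kr,1/K)\ge2r\big)\le e^{-r/3}.$$

Set $b=(1-c)^{-1/4}$, $\tau_{2r+1}=r$ and $\tau_{k+1}=\lceil b^{\tau_k}\rceil$. By Chernoff's bounds, the following both hold except with probability $e^{-\tau_k/8}+e^{-2\tau_{k+1}/3}$:

- $A_{k+1}$ is selected at least $\tau_k/2$ times in the first $K\tau_k$ steps.
- $A_{k+1}$ and $B_{k+1}$ together are selected at most $4\tau_{k+1}$ times in the first $K\tau_{k+1}$ steps.

For large $r$ we have $c(b^{2\tau_k}-4)>4\tau_{k+1}$. On these events, (6) shows that $S_k>K\tau_k$ implies $S_{k+1}>K\tau_{k+1}$. The sum of the failure probabilities tends to zero as $r\to\infty$, uniformly in $n$.

To change the base, let $D=\max(2,2/\log_2b)$. If $v\ge D$, then $b^{Dv}\ge2^{2v}\ge D2^v$. Hence $\tau_{2r+1+j}\ge\mathrm{tow}(j)$ when $r\ge D^2$.

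**Upper bound.** Put $T_0=0$. By (G4) and induction on $k$, from time $T_{k-1}$ onward $z_{k-1}=1$ and $\mu_k$ is non-decreasing. Suppose that $T_{k-1}\le K\tau$ for a large integer $\tau$. Except with probability exponentially small in $\tau$, user $B_k$ is selected during $(K\tau,2K\tau]$, and $A_k$ is selected at most $4\tau$ times by step $2K\tau$. Then (G3) and (G4) give $\mu_k\ge c^{4\tau+1}/4$ at that step.

Each later block of $2K$ steps contains updates of both users with probability at least $1-2e^{-2}>0.7$. Such a block either brings $\mu_k$ to 1 or reduces $1/\mu_k$ by at least $c/2$. Fix an integer $b_1>c^{-5}$. Another Chernoff bound gives $T_k\le Kb_1^\tau$, except with probability exponentially small in $\tau$.

Iterate from $\tau=r$. The failure probabilities again have a sum that tends to zero with $r$. With $D_1=2\log_2b_1$ we have $D_1b_1^\tau\le2^{D_1\tau}$ for large $\tau$, so the $k$th iterate is at most $\mathrm{tow}(k+d)$ for a suitable $d$.

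With simultaneous updates, each user's number of updates equals the elapsed time. The same arguments then apply without the factor $K$ and without exceptional events. ∎

## Appendix C

*Proof of Proposition 2.* Since $\ell(s)=\int_0^\sigma(\nu+s+v)^{-2}dv$, the functions $\ell$, $-\ell'$ and $\ell''$ are positive and decreasing. The integral also gives

$$\ell(1)+\ell(2)\in[0.00124,0.00125],\qquad -\ell'(1)-\ell'(2)\in[0.00223,0.00225],$$

$$\ell''(1)>0.0059,\qquad \ell(1)-\ell(7/4)>0.00066.$$

Thus $0.01<\beta<\alpha<0.06$ and $\alpha-\beta>0.048$, so the network is well defined.

**Derivatives.** All users other than $A_k,B_k$ are passive. Put them at full power and write $(x,y)=(x_k,y_k)$. The rates of $A_k,B_k,C_k,C_k',D_k$ sum to

$$\log\frac{80+4x-y}{16-y}+\log\frac{10-y}9+2\log\frac{160+x}{32+x}+\log\frac{\beta^{-1}-y}{\alpha^{-1}-y}.$$

Adding the rates of $E_k,E_{k+1}$ and differentiating gives

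$$\frac{\partial U}{\partial x_k}=\frac{256\,(y-x+x^2/64)}{(80+4x-y)(32+x)(160+x)},\tag{7}$$

$$\frac{\partial U}{\partial y_k}=\frac{4(x-y)}{(80+3y)(80+4x-y)}+H(y)-\Gamma^-+\Gamma^+,\tag{8}$$

where

$$\Gamma^-=\ell(1-y)-\ell(2-y_{k-1}-y)\ge0,\qquad \Gamma^+=\ell(2-y-y_{k+1})-\ell(2-y)\ge0,$$

$$H(y)=\frac1{16-y}-\frac1{80+3y}-\frac1{10-y}+\frac\alpha{1-\alpha y}-\frac\beta{1-\beta y}+\ell(1-y)+\ell(2-y).$$

Note that $\Gamma^-=0$ if $y_{k-1}=1$, and $\Gamma^+=0$ if $y_{k+1}=0$. The equations (3) say that $H(0)=H'(0)=0$. On $[0,1]$,

$$H''\ge\ell''(1)-\frac{18}{80^3}-\frac2{9^3}>0.003.$$

Hence $H(y)\ge y^2/1000$ on $[0,1]$, and $H(y)=O(y^2)$ on $[0,1/4]$.

**Local maxima.** At a local maximizer the passive users have full power, and (7) forces $x_k\ge0$. Suppose that $y_{k-1}=1$, as holds for $k=1$. If $\mu_k<1$ and $(x,y)\ne(0,0)$, then the smaller coordinate has a positive partial derivative and can be increased. If $(x,y)=(0,0)$, then $U$ increases strictly along $x=y>0$. So $x_k=y_k=1$, and induction determines the maximizer. At that point $E_1,\dots,E_n$ each have rate $L$.

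**The conditions of Lemma 1.** For $x,y\in[0,1]$, the prices of $A_k$ and $D_k$ give $\Pi_{B_k}\ge\frac1{20}+\alpha-\beta>0.098$. Also, $\Pi_{B_k}$ is bounded above in terms of $\nu$. The DP step sizes in (2) therefore satisfy $\eta_A\in[395,436]$ and $\eta_B\in[\underline\eta(\nu),103]$, with $\underline\eta(\nu)>0$.

More generally, allow any step sizes in $[\underline\eta,500]$. By (7) and (8),

$$\begin{aligned}
x'&=\min\{1,\ (1-\theta)x+\theta y+\theta x^2/64\},\\
y'&=\big[(1-\vartheta)y+\vartheta x+\eta_B(H(y)-\Gamma^-+\Gamma^+)\big]_0^1.
\end{aligned}\tag{9}$$

Here $\theta/\eta_A$ and $\vartheta/\eta_B$ lie in $[1/1800,1/1580]$. In particular, $\theta$ and $\vartheta$ are bounded away from zero and are at most $1/3$.

Take $z_k=y_k$. Conditions (G2)–(G4) follow from (9) and the bounds on $H$. Under the hypothesis of (G1), $x'\le(1-63\theta/64)x$ and

$$\frac{\partial U}{\partial y_k}\le\frac1{1680}-\big(\ell(1)-\ell(7/4)\big)<0,\tag{10}$$

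so $y'=0$. Thus Lemma 1 applies from full power, where $x_k=1$ and $y_k=0$.

Part a) follows because $T_n$ is almost surely finite. For b), every user other than the $E_j$ has rate at most 2 throughout the run. Before time $S_k$, the same is true of $E_j$ for $j\ge k$, while each remaining $E_j$ has rate at most $L$. From time $T_k$ onward, $E_1,\dots,E_k$ have rate $L$.

For c), treat the stages in increasing order, alternating $B_k$ and $A_k$. The first update gives $\mu_k\ge c$, and $\lceil2/c^2\rceil$ further pairs of updates give $\mu_k=1$. ∎

## Appendix D

*Proof of Proposition 3a).* Put $f(s)=u(e^s)$, so that $-f'\le f''\le0$. Each $s_i=\log\gamma_i$ is concave in $q=(\log p_i)_i$, and hence so is $U=\sum_iw_if(s_i)$.

In a uniform family, $s_i\le\bar s$ for a constant $\bar s$, and the initial SINRs are $\Omega(1/K)$. Since $e^sf'(s)$ is non-decreasing, initially

$$\sum_iw_i\big(f(\bar s)-f(s_i)\big)=O(K^2).$$

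This bound persists along the run and also holds at a maximizer $q^*$. For $s\le\bar s$,

$$f'(\bar s)(\bar s-s)\le f(\bar s)-f(s),\qquad f'(s)\le f'(\bar s)+f(\bar s)-f(s).$$

Write $\omega_i=w_if'(s_i)$ and $\Delta=U^*-U$. It follows that some $B=O(K^2)$, with $B\ge1$, bounds $\Delta$, $\sum_i\omega_i$ and every $|q_i^*-q_i|$ throughout the run.

Now $p_i\Pi_i\le\sum_{j\ne i}\omega_j$ and $\partial U/\partial q_i=\omega_i-p_i\Pi_i$. Changing $q_i$ by $v\in[-1,1]$ increases (1) by at least

$$\omega_i(1-e^{-v})-p_i\Pi_i(e^v-1)\ge v\,\frac{\partial U}{\partial q_i}-Bv^2.$$

The best response does at least as well as the feasible choice $v=\lambda(q_i^*-q_i)$, where $\lambda=\Delta/(2KB^3)$. By concavity, the expected increase in $U$ is at least

$$\frac{\lambda\Delta-\lambda^2KB^3}K=\frac{\Delta^2}{4K^2B^3}.$$

By Jensen's inequality, $1/\mathbb E\Delta$ grows by at least $1/(4K^2B^3)$ per step. Hence $\mathbb E\Delta(t)\le4K^2B^3/t$. ∎

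*Proof of Proposition 3b).*

**A degenerate critical point.** Since $u$ is not affine, continuity gives a point $\gamma_0$ with $\kappa_0=\kappa(\gamma_0)\in(0,1)$. Normalize $u$ so that $u(\gamma_0)=0$ and $\gamma_0u'(\gamma_0)=1$. Put $\phi(s)=u(\gamma_0(1+s))$ and $\psi(v)=u(\gamma_0/(1+v))$. Near the origin,

$$u\Big(\gamma_0\frac{1+s}{1+v}\Big)=\phi(s)+\psi(v)-sv\,Q(s,v),\tag{11}$$

where $Q$ is smooth and $Q(0,0)=1-\kappa_0>0$. At zero,

$$\phi'=1,\quad\phi''=-\kappa_0,\quad\psi'=-1,\quad\psi''=2-\kappa_0,\quad\phi'''+\psi'''=-6(1-\kappa_0).$$

Let $\bar h=\kappa_0/(2-\kappa_0)$. Choose $0<h_1<\bar h<h_2<1$, and take $m_1,m_2>0$ with $\sum m_j=1$ and $\sum m_jh_j=\bar h$. The function $\phi(s)+\sum_j(m_j/h_j)\psi(h_js)$ has vanishing first and second derivatives at zero. Its third derivative there is

$$\tau=\phi'''(0)+\psi'''(0)\big(\bar h^2+(\bar h-h_1)(h_2-\bar h)\big).$$

Since $\phi'''(0)$ and $\psi'''(0)$ are not both zero, we can choose $h_1,h_2$ so that $\tau\ne0$. Fix $a,b>0$ with $\tau(a^3-b^3)=4$, and put $\lambda=\tau a^3/2-1$.

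**The network.** We will choose $\Lambda$ large and then $\delta>0$ small, both independent of $n$. Put $g=\Lambda\delta/(ab(1-\kappa_0))$. Users $A_1,\dots,A_n$ have power limit $1+a\delta$, and users $B_1,\dots,B_{n+1}$ have power limit 1. They have weight 1 and SINRs

$$\gamma_{A_k}=\frac{\gamma_0p_{A_k}}{1+g(p_{B_k}-1)},\qquad \gamma_{B_k}=\frac{\gamma_0p_{B_k}}{1+2g(p_{A_{k-1}}-1-a\delta)},$$

where $p_{A_0}=1+a\delta$ is a constant. The noise powers are positive for small $\delta$.

For $k\le n$, user $A_k$ also interferes with two passive users, indexed by $j=1,2$. They have power limit 1, SINR $\gamma_0p/(1-h_j+h_jp_{A_k})$ and weight $m_j^A/h_j$. User $B_k$, for $k\le n$, has two such users with weights $m_j^B/h_j$. Thus $K=6n+1$.

Write $p_{A_k}=1+a\delta x_k$ and $p_{B_k}=1-b\delta Y_k$. Initially $x_k=1/4$, and all other users have full power. By (11), the terms of $U$ that involve only one of these powers are $V_A(a\delta x_k)$ and $V_B(-b\delta Y_k)$, where

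$$V_A(s)=\phi(s)+\psi(2g(s-a\delta))+\sum_j\frac{m_j^A}{h_j}\psi(h_js),\qquad V_B(s)=\phi(s)+\psi(gs)+\sum_j\frac{m_j^B}{h_j}\psi(h_js).$$

Determine the weights by

$$V_A'(0)=V_B'(0)=0,\qquad a^2V_A''(0)=b^2V_B''(0)=-\Lambda\delta.$$

These are linear systems with a fixed invertible matrix. Their solutions tend to $(m_1,m_2)$ as $\delta\to0$, so the weights are positive for small $\delta$.

**The objective.** By (11), up to an additive constant,

$$\delta^{-3}U=\sum_{k=1}^n\big[W(x_k,Y_k)-P(x_{k-1},Y_k)\big],\qquad P(x,Y)=Y(1-x)R(x,Y).\tag{12}$$

On $\Omega=[0,1]\times[0,2]$, as $\delta\to0$, we have $R\to2\Lambda$ in $C^1$ and $W\to W_0$ in $C^3$, where

$$W_0=-\frac\Lambda2(x-Y)^2+\frac{\lambda+1}3x^3-\frac{\lambda-1}3Y^3.$$

Moreover, $W$ and $W_0$ agree exactly through second order at the origin. Hence $|\nabla(W-W_0)|=o(1)(x^2+Y^2)$.

Let $\chi(y)=y-\lambda y^2/\Lambda$. At $(y,\chi(y))$, the partial derivatives of $W_0$ are $y^2$ and $(1+O(1/\Lambda))y^2$. We can therefore choose $\Lambda$ and $\delta$ so that:

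1) $-W_{xx}$, $-W_{YY}$ and $W_{xY}$ lie in $[0.9\Lambda,1.1\Lambda]$ on $\Omega$;
2) $W_x$ and $W_Y$ lie in $[y^2/2,2y^2]$ at $(y,\chi(y))$, for $0\le y\le1$;
3) $P\ge0$, $P_x\le0$ and $P_Y\ge1.8\Lambda(1-x)$ on $\Omega$;
4) $0.9\le\chi'\le1.1$ on $[0,3]$.

Also, $P_x=0$ when $Y=0$, and $P_Y=0$ when $x=1$.

**The updates.** While all stages lie in $\Omega$, the objective (1) of $A_k$ or $B_k$ has derivative $O(\delta^2)$ at the current power, and second derivative close to $-\kappa_0$ nearby. By concavity and the mean value theorem,

$$x_k'=\min\{1,\ x_k+\eta_A(W_x-P_x(x_k,Y_{k+1}))\},\qquad Y_k'=\max\{0,\ Y_k+\eta_B(W_Y-P_Y(x_{k-1},Y_k))\},$$

where $\eta_A,\eta_B$ lie between two positive constant multiples of $\delta$. For small $\delta$ they are at most $1/(2.2\Lambda)$. By 1), for each fixed step $\eta$ in this range, both $x+\eta W_x$ and $Y+\eta W_Y$ are non-decreasing in $x$ and in $Y$.

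Set $y_k=\chi^{-1}(Y_k)$ and $z_k=x_k$. We use this monotonicity to check the conditions of Lemma 1.

- Comparison with $(x_k,0)$ gives $x_k'\ge x_k/2$, which is (G3). Comparison with $(1,2)$, where $W_Y<0$, gives $Y_k'\le2$. Thus $\Omega$ is invariant.
- Under the hypothesis of (G1), $W_Y\le1.1\Lambda<1.35\Lambda\le P_Y$ and $W_x\le-0.9\Lambda x_k$. This gives (G1).
- Comparison with $(M_k,\chi(M_k))$, together with 2) and 4), gives (G2).
- If $x_{k-1}=1$, comparison with $(\mu_k,\chi(\mu_k))$ gives the first part of (G4). Comparison with $(x_k,0)$ gives $Y_k'\ge0.9\Lambda\eta_Bx_k$, which yields the second part.

Before time $S_k$, each stage $j>k$ contributes $W(x_j,0)\le0$, so (12) is at most $k\max_\Omega W$. After time $T_n$, all $x_j=1$, and each $Y_j$ performs gradient ascent with small steps on the strongly concave function $W(1,\cdot)$. By 2), the maximum of this function is at least $W(1,\chi(1))\ge1/6$. The limit of (12) is therefore almost surely at least $n/6$. Applying Lemma 1 with $k=\lfloor n/(12\max_\Omega W)\rfloor$ completes the proof. ∎

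## Appendix E

*Proof of Proposition 4.* The first two rules satisfy (G1)–(G4) by Appendix C. Rule (4) has the form (2) with

$$\eta_i=p_iJ_i\frac{2-s}{(1-s)^2},\qquad s=J_i\frac{\partial U}{\partial p_i}.$$

Suppose that the passive users have full power and all $x_k,y_k\in[0,1]$. For $A_k$, (7) gives $|s|<0.003$, so $119\le\eta_A\le137$ and $\theta<0.1$ in (9). For $B_k$, we have $s\le1-9(0.098)$, and $s$ is bounded below in terms of $\nu$. Thus $c(1-y_k)\le\eta_B\le22$. Here and below, $c$ denotes a sufficiently small positive constant. Conditions (G1) and (G2) need no positive lower bound on $\eta_B$, so they hold for WMMSE.

At full power, $\partial U/\partial p_i>0$ for every passive user and, by (10), for every $B_k$ with $k\ge2$. Only finitely many local configurations occur in the networks $\mathcal N_n$. By continuity, there is $r>0$ such that one iteration from any profile within $r$ of full power puts these users at full power and leaves every $x_k\ge1/4$. Lemma 1 then gives the bound on $U(t)$ for all three rules, and convergence for the first two.

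For WMMSE we prove by induction on $k$ that $x_k\to1$ and $1-y_k(t)=O(2^{-t})$, with constants that may depend on $k$. The induction starts from $y_0=1$, and its hypothesis gives $\Gamma^-=O(2^{-t})$. From (9), $x_k(t)\ge c\,(0.9)^t$ and

$$y_k'\ge\tfrac12y_k+c(1-y_k)x_k-O(2^{-t})\ge cx_k-O(2^{-t}).$$

Hence $\mu_k(t)\ge c\,(0.9)^t$ for large $t$. Using $H(y)\ge y^2/1000$, (9) also gives

$$\mu_k(t+1)\ge\mu_k(t)+c\big(1-\mu_k(t)\big)\mu_k(t)^2-O(2^{-t}).$$

For the $y$ coordinate this uses $\frac12(y_k-\mu_k)+c(1-y_k)\mu_k^2\ge c(1-\mu_k)\mu_k^2$.

The errors from time $t$ onward sum to $O(2^{-t})=o(\mu_k(t))$, so $\liminf\mu_k>0$. Summing the inequality shows that $\sum_t(1-\mu_k)\mu_k^2<\infty$, and therefore $\mu_k\to1$. Finally,

$$\Pi_{B_k}\ge\ell(p_{B_{k-1}}+p_{B_k})\to\ell(0)\ge500.$$

So (4) eventually reduces $p_{B_k}$ by a factor of at least two in every iteration, which completes the induction. ∎
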